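# Optimal Mismatch Constants of Linear Time-invariant Methods for Distributed Economic Dispatch in Multi-energy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dual splitting solves the economic dispatch problem of multi-energy systems at a rate of $O(1/k)$ over symmetric networks. This paper asks what can be gained from any other linear time-invariant price update that has finite memory, is the same at all hubs, and uses one round of weighted averaging per iteration. Among such methods that converge on all normalized convex composite problems with a multiplier, we find the best coefficient of the initial dispatch error in the $O(1/k)$ bound on the supply-demand mismatch of the averaged dispatch. Let $\sigma\in[1/2,1)$ bound the contraction factor of the weights. For symmetric positive definite weights and at least two energy carriers, the infimum of this coefficient is $1/(2\sqrt{1-\sigma})$. For directed doubly stochastic weights it is $(1+\sigma)/(2(1-\sigma))$ with at least four carriers, and at least a quarter of that with two or three. An example with two carriers and one conversion cost shows that dual splitting itself can oscillate forever under any nonsymmetric such weights, whatever its stepsizes.

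**Keywords:** Multi-energy systems, economic dispatch, distributed algorithm, lower bound, directed network

## 1. INTRODUCTION

In a multi-energy system (MES), energy hubs (EHs) buy several energy carriers and convert one into another. The economic dispatch (ED) problem asks for the cheapest operation that balances every carrier. Wang et al. (2020) convexified this problem for electricity and gas and solved it by extending the dual splitting method of Xu et al. (2019). They proved a nonergodic $O(1/k)$ rate for the squared step length under symmetric positive definite weights, and left directed networks for future work.

Many other price updates are available. Nedić et al. (2017) and Falsone et al. (2020) treat undirected networks, while Aybat and Yazdandoost Hamedani (2019) and Kim and Ahn (2026) allow directed and time-varying ones. Gharesifard and Cortés (2014) showed that the usual saddle-point flow fails on a balanced digraph when a Laplacian eigenvalue has too large an argument. It is therefore natural to ask which update is fastest, and how much speed is lost by tolerating directed links.

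The closest lower bounds concern nonsmooth consensus optimization. With spectral gap $1-\sigma$, the optimal error after $k$ rounds has order $1/(k\sqrt{1-\sigma})$ on fixed undirected networks (Scaman et al., 2018). It has order $1/(k(1-\sigma))$ on time-varying networks (Kovalev et al., 2024). Yarmoshik et al. (2025) give lower bounds for strongly convex problems with coupled constraints. These results cover methods with time-varying coefficients, which ours do not. However, they hold only up to constant factors, and their hard problems have a dimension that grows with $k$. They do not apply to an MES with a fixed small number of carriers and variables per hub.

This paper treats a fixed number of carriers and the linear time-invariant methods of Definition 2. Its contributions are as follows.

1) For $\sigma\ge1/2$, we determine the best constant in the $O(1/k)$ bound on the mismatch of the averaged dispatch (Theorem 11). The value is exact for symmetric positive definite weights with two or more carriers, and for directed doubly stochastic weights with four or more. With directed weights and two or three carriers, it is determined within a factor of four. The constant of Wang et al.'s method is at least twice the symmetric optimum.

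2) We give an algorithm that approaches the exact constants and keeps a nonergodic $O(1/k)$ rate for the squared step length, including on directed networks (Theorem 6).

3) We show that arbitrarily small asymmetry can make Wang et al.'s method oscillate, using two carriers and a running cost on one converter (Theorem 13).

Several tools are borrowed. Distributed algorithms are treated as linear feedback systems by Sundararajan et al. (2020). Lower bounds for stationary centralized methods were obtained by Arjevani et al. (2016) and, through analytic function theory, by Ugrinovskii et al. (2023). Lemma 10 uses a homotopy argument familiar from multidimensional stability theory (DeCarlo et al., 1977). The new step is to observe that a second carrier forces the ratio of two transfer functions to avoid the negative axis, and that the boundary behavior of this ratio fixes the $O(1/k)$ constant.

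Section 2 formulates the question and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 contains the example, and Section 6 concludes.

**Notations:** Local vectors are stacked, as in $x=[x_1^T\cdots x_m^T]^T$, and $\Delta x_k=x_k-x_{k-1}$. We put $J=\mathbf 1\mathbf 1^T/m$ and $\Pi=I-J$. An $m\times m$ matrix acts on stacked vectors carrier by carrier. Norms are Euclidean or spectral, $\|x\|_G^2=x^TGx$, and $e_j$ is the $j$-th unit vector. The open unit disc is $\mathbb D$. Finally, $\hat x(w)=\sum_{k\ge0}x_kw^k$ and
$$\psi(t)=\frac{1+t}{1-t}.$$

## 2. PROBLEM FORMULATION

### 2.1 ED Problem in MESs

Consider $m\ge2$ hubs, $n$ carriers and demands $d_i\in\mathbb R^n$. The ED problem is
$$\min_x\ \sum_{i=1}^m\big(f_i(x_i)+g_i(x_i)\big)\quad\text{s.t.}\quad\sum_{i=1}^mD_ix_i=\sum_{i=1}^md_i.\tag{1}$$

In the EH model of Wang et al. (2020), $n=2$ and $g_i$ is the indicator of a box. The vector $x_i$ consists of two purchases and a variable $\beta_i$ that sets the combined heat and power (CHP) unit. Moreover $D_i=[e_1\ e_2\ u_i]$, where the efficiencies of the hub determine its conversion vector
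$$u_i=\Big[\tfrac{\eta_i^{chp,e}}{\eta_i^{e,e}(\eta_i^{chp,h}-\eta_i^{g,h})}\quad\tfrac1{\eta_i^{g,h}}\Big]^T.$$

Write $f=\sum f_i$, $g=\sum g_i$, $D=\operatorname{diag}(D_i)$ and $r=d-Dx$. The *mismatch* of $x$ is $\|Jr\|=m^{-1/2}\|\sum_i(d_i-D_ix_i)\|$.

**Assumption 1.** Each $f_i$ is convex and $L_f$-smooth, each $g_i$ is proper, closed and convex, and $\|D_i\|\le1$. There is a primal-dual solution $(x^*,y^*)$, that is,
$$Jr^*=0,\qquad \Pi y^*=0,\qquad D^Ty^*\in\nabla f(x^*)+\partial g(x^*).$$

The bound on $D_i$ is a choice of units. We fix $L_f>0$ and let $\mathcal P_n$ be the class of such problems with $n$ carriers. Adding zero rows embeds $\mathcal P_n$ in $\mathcal P_{n+1}$.

### 2.2 Communication Network Model

Fix $\sigma\in[1/2,1)$. The directed class $\mathcal D_\sigma$ consists of all nonnegative doubly stochastic matrices $W$, of any size, with $\|W-J\|\le\sigma$. Its symmetric positive definite members form $\mathcal S_\sigma$, which is the setting of Wang et al. (2020). We write $\mathcal L=I-W$.

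### 2.3 Linear Methods and Their Constants

**Definition 2.** In a *linear method*, each hub stores a fixed finite number of vectors in $\mathbb R^n$. These are collected in $\zeta_k$, with $\zeta_0=0$, and
$$\begin{aligned}\zeta_{k+1}&=A_0\zeta_k+b_0r_k+W(A_1\zeta_k+b_1r_k),\qquad p_k=c^T\zeta_{k+1},\\ x_{k+1}&=\operatorname{prox}_{\gamma g}\big(x_k-\gamma(\nabla f(x_k)-D^Tp_k)\big).\end{aligned}\tag{2}$$
The real arrays $A_0,A_1,b_0,b_1,c$ form linear combinations of the stored vectors, identically for all hubs and carriers. They and $\gamma>0$ may depend on $n$, $L_f$ and the network class, but not on the individual problem or network.

There is no limit on the number of vectors stored or sent in a round. The prices satisfy $w\hat p=H(w,wW)\hat r$, where
$$H(w,\nu)=c^T(I-wA_0-\nu A_1)^{-1}(wb_0+\nu b_1).$$

The method of Wang et al. (2020) starts from $\xi_0=d$ and uses
$$y_{k+1}=Wy_k+\tau(\xi_k-Dx_k),\quad \xi_{k+1}=\xi_k-\tfrac1\tau\mathcal Ly_{k+1},\quad p_k=2y_{k+1}-y_k.\tag{3}$$
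With $y_0=0$ it is a linear method, and
$$H(w,\nu)=\frac{\tau w(2-w)(1-w)}{1-(2-w)\nu}.\tag{4}$$

**Definition 3.** A method *converges on* $(\mathcal P_n,\mathcal W)$ if $x_k$ tends to a solution for every problem in $\mathcal P_n$, every $W\in\mathcal W$ and every $x_0$. It *achieves* $B$ if, in addition, there is a constant $B'$ such that all these runs satisfy
$$\Big\|\frac1k\sum_{j<k}Jr_j\Big\|\le\frac{B\|x_0-x^*\|+B'(\|r_0\|+\|y^*\|)}k\tag{5}$$
for all $k\ge1$ and all primal-dual solutions. The infimum of the values $B$ achieved by linear methods is $B^*(n,\mathcal W)$.

The left side of (5) is the mismatch of the averaged dispatch. Multiplied by $k$, it is the accumulated energy imbalance.

## 3. DISTRIBUTED ED ALGORITHM

The algorithm has a symmetric and a directed version. Choose $\tau>0$ and $\mu\in(1/2,1)$, and put $\epsilon=2\mu-1$. Choose $\gamma,\theta>0$ with
$$\frac1\gamma>\mu\tau+\frac{L_f}2,\qquad
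\theta<\begin{cases}1/\mu^2&\text{(symmetric)},\\[2pt] \dfrac4{\psi(\sigma)(\psi(\sigma)+\epsilon)}&\text{(directed)}.\end{cases}\tag{6}$$

**Algorithm 1: Distributed ED on $\mathcal S_\sigma$ or $\mathcal D_\sigma$**

**Initialization:** Take any $x_0$. Set $\xi_{-1}=d$, $y'_{-1}=\pi_{-1}=v_{-1}=0$ and $k=0$.

**Step 1:** Compute locally
$$y_k=y'_{k-1}+\tau(\xi_{k-1}-Dx_k),\qquad z_k=\pi_{k-1}+\mu\tau(\xi_{k-1}-Dx_k).$$

**Step 2 (symmetric):** Exchange $y_k$ and set
$$y'_k=y_k-\epsilon\theta\mathcal Ly_k,\qquad \pi_k=\mu y'_k+(1-\mu)y_k,\qquad \xi_k=\xi_{k-1}-\tfrac\theta\tau\mathcal Ly_k.$$

**Step 2 (directed):** Compute $v_k=Wv_{k-1}+z_k$, exchange $(y_k,v_k)$ and set
$$y'_k=\pi_k=Wy_k,\qquad \xi_k=\xi_{k-1}-\tfrac\theta\tau\mathcal Lv_k.$$

**Step 3:** Set $p_k=\pi_k+\mu\tau(\xi_k-Dx_k)$ and obtain $x_{k+1}$ from the second line of (2).

**Step 4:** Increase $k$ by one and return to Step 1.

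**Remark 4.** Both versions are linear methods, since $Wv_{k-1}$ is known from the preceding round. The symmetric version does not use $\sigma$. Letting $\mu$ approach $1/2$ plays the role of over-relaxation, whose benefit for ergodic bounds is known (Chambolle and Pock, 2016). The variable $v$ compensates for inexact averaging, a task that Kovalev et al. (2024) handle by error feedback.

## 4. CONVERGENCE ANALYSIS

### 4.1 Upper Bounds

Let $s_k=\sum_{j\le k}z_j$. By induction,
$$\tau(d-\xi_k)=\begin{cases}\theta\mathcal L(s_k+(1-\mu)y_k)&\text{(symmetric)},\\ \theta\Pi(s_k-Wv_k)&\text{(directed)}.\end{cases}\tag{7}$$
An iteration is therefore a continuous map $q_k=T(q_{k-1})$. The state is $q=(x,y,\Pi s)$ in the symmetric version and $q=(x,y,\Pi s,\Pi v)$ in the directed version.

Put $G=I/\gamma-\mu\tau D^TD$ and $P=I-\theta\mu^2\mathcal L$. In the directed case, choose $\bar\sigma\in(\sigma,1)$ for which (6) still holds. Define
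$$V(q)=\tau\|x\|_G^2+\begin{cases}\|y\|_P^2+\theta\|s\|_{\mathcal L}^2&\text{(symmetric)},\\ \|Jy\|^2+\bar\sigma\|\Pi y\|^2+\theta\|\Pi s\|^2+\theta\bar\sigma\|\Pi v\|^2&\text{(directed)}.\end{cases}$$
By (6), this is a positive definite quadratic form in $q$, and $V(q)\ge\|Jy\|^2$.

**Lemma 5.** Suppose Assumption 1 and (6) hold, with $W\in\mathcal S_\sigma$ or $W\in\mathcal D_\sigma$ according to the version. There is $c_0>0$, depending only on the parameters, $L_f$ and $\sigma$, such that the difference $q_k$ of any two orbits of $T$ satisfies
$$V(q_k)\le V(q_{k-1})-c_0V(\Delta q_k).$$

**Proof.** Since $p_{k-1}=z_k+\mu\tau D\Delta x_k$, each orbit satisfies
$$D^Tz_k-G\Delta x_k-\nabla f(x_{k-1})\in\partial g(x_k).\tag{8}$$
From now on all letters denote differences of two orbits, so $r_k=-Dx_k$. Let $\phi$ be the difference of the gradients at time $k-1$. Cocoercivity gives
$$\langle x_k,\phi\rangle\ge\|\phi\|^2/L_f+\langle\Delta x_k,\phi\rangle\ge-\tfrac{L_f}4\|\Delta x_k\|^2.$$
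Monotonicity of $\partial g$ then yields
$$\Delta\|x_k\|_G^2+\|\Delta x_k\|^2_{G-L_fI/2}\le-2\langle z_k,r_k\rangle.\tag{9}$$
To bound the right side we use the identity
$$2\langle\mu a+(1-\mu)b,\,a-b\rangle=\|a\|^2-\|b\|^2+\epsilon\|a-b\|^2.\tag{10}$$

*Symmetric version.* Here $z_k=\mu y_k+(1-\mu)y_{k-1}=\Delta s_k$. Step 1 and (7) give
$$\tau r_k=\Delta y_k+\theta\mathcal L(s_{k-1}+\mu y_{k-1})=P\Delta y_k+\theta\mathcal L\big(\mu s_k+(1-\mu)s_{k-1}\big).$$
Applying (10) with the weights $P$ and $\mathcal L$,
$$2\tau\langle z_k,r_k\rangle=\Delta\big(\|y_k\|_P^2+\theta\|s_k\|_{\mathcal L}^2\big)+\epsilon\big(\|\Delta y_k\|_P^2+\theta\|\Delta s_k\|_{\mathcal L}^2\big).$$
Together with (9), this proves the claim.

*Directed version.* Put $y'=Wy_{k-1}$ and $v'=Wv_{k-1}$. Then
$$z_k=\mu y_k+(1-\mu)y'=v_k-v'=\Delta s_k,\qquad \tau r_k=y_k-y'+\theta\Pi(s_{k-1}-v').$$
By (10), the consensus components satisfy
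$$2\tau\langle Jz_k,Jr_k\rangle=\Delta\|Jy_k\|^2+\epsilon\|J\Delta y_k\|^2.\tag{11}$$

For the rest of the calculation, project all vectors by $\Pi$. We have
$$2\tau\langle z_k,r_k\rangle=\|y_k\|^2-\|y'\|^2+\epsilon\|y_k-y'\|^2+\theta\Delta\|s_k\|^2-\theta(\|v_k\|^2-\|v'\|^2).$$
Let $\bar\psi=\psi(\bar\sigma)$ and $U(a,b)=\bar\sigma\|a\|^2-\|b\|^2/\bar\sigma$. The inequality $2|\langle a,b\rangle|\le\bar\sigma\|a\|^2+\|b\|^2/\bar\sigma$ implies
$$\|a+b\|^2/\bar\psi+U(a,b)\le\|a\|^2-\|b\|^2\le\bar\psi\|a-b\|^2-U(a,b).$$
Use the left inequality for $(y_k,y')$ and the right one for $(v_k,v')$. Also, since $2z_k=y_k+y'+\epsilon(y_k-y')$, the Cauchy–Schwarz inequality gives
$$4\|z_k\|^2\le(\bar\psi+\epsilon)\big(\|y_k+y'\|^2/\bar\psi+\epsilon\|y_k-y'\|^2\big).$$
Finally, $W$ contracts projected vectors by the factor $\sigma$. Hence
$$\begin{aligned}2\tau\langle z_k,r_k\rangle\ge{}&\Delta\big(\bar\sigma\|y_k\|^2+\theta\|s_k\|^2+\theta\bar\sigma\|v_k\|^2\big)+\Big(\frac4{\bar\psi+\epsilon}-\theta\bar\psi\Big)\|z_k\|^2\\&+\Big(\bar\sigma-\frac{\sigma^2}{\bar\sigma}\Big)\big(\|y_{k-1}\|^2+\theta\|v_{k-1}\|^2\big).\end{aligned}$$

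Combining this with (9) and (11), $V$ decreases by at least a positive multiple of the squared norm of
$$(\Delta x_k,\ J\Delta y_k,\ \Pi z_k,\ \Pi y_{k-1},\ \Pi v_{k-1}).$$
The three expressions for $z_k$ show that $\Delta q_k$ is a uniformly bounded linear function of this vector. ∎

**Theorem 6.** Under the hypotheses of Lemma 5, $(x_k,z_k)$ converges to a primal-dual solution, and
$$V(\Delta q_k)\le\frac{V(q_0-q^*)}{c_0k}$$
for every fixed point $q^*$ of $T$. Moreover, Algorithm 1 achieves
$$B=\Big(\frac1{\gamma\tau}-\mu+\frac1{\theta_*}\Big)^{1/2},\tag{12}$$
where $\theta_*=\theta(1-\sigma)$ in the symmetric version and $\theta_*=\theta$ in the directed version.

**Proof.** A primal-dual solution gives a fixed point $q^*$ with components $x^*$, $y^*$, $\Pi v^*=0$ and $s^*=\Pi s^*$. Here $s^*$ solves $\theta\mathcal Ls^*=\tau r^*$ in the symmetric version and $\theta s^*=\tau r^*$ in the directed version, so that $\xi^*=Dx^*$ by (7).

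Conversely, $J\Delta y_k=\tau Jr_k$ and $\Pi\Delta s_k=\Pi z_k$. By (8), every fixed point therefore gives a primal-dual solution $(x,z)$.

Lemma 5, applied to $q_k-q^*$, gives $c_0\sum_kV(\Delta q_k)\le V(q_0-q^*)$. Applied to $q_k-q_{k-1}$, it shows that $V(\Delta q_k)$ is nonincreasing. The nonergodic bound follows. The orbit is bounded and its cluster points are fixed. Its distance to each fixed point is nonincreasing, so it converges.

Next,
$$\tau\Big\|\sum_{j<k}Jr_j\Big\|=\|Jy_{k-1}\|\le\|y^*\|+V(q_0-q^*)^{1/2}.$$
The vectors $y_0,s_0,v_0$ are fixed multiples of $r_0$. With $\tilde x=x_0-x^*$, we also have $r^*=\Pi r_0+\Pi D\tilde x$. The triangle inequality for $V^{1/2}$ gives
$$V(q_0-q^*)^{1/2}\le\Big(\tau\|\tilde x\|_G^2+\frac{\tau^2}{\theta_*}\|D\tilde x\|^2\Big)^{1/2}+C(\|r_0\|+\|y^*\|),$$
where $C$ depends only on the parameters and $\sigma$. The expression under the square root equals
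$$\tau^2\Big(\frac{\|\tilde x\|^2}{\gamma\tau}+\Big(\frac1{\theta_*}-\mu\Big)\|D\tilde x\|^2\Big).$$
Since $\sigma\ge1/2$, condition (6) implies $1/\theta_*>\mu$. Using $\|D\|\le1$ proves (12). ∎

### 4.2 Lower Bounds

Fix any linear method that converges on $(\mathcal P_2,\mathcal S_\sigma)$. Convergence with more carriers or on $\mathcal D_\sigma$ implies this hypothesis. For $a,b\ge0$ with $a+b\le1$, put
$$H_1(w)=H(w,w),\qquad E_{a,b}(w,\nu)=\frac{1-w}\gamma+aH(w,\nu)+bH_1(w).$$
Write $Z=E_{1,0}$ and $Z_1=E_{0,1}$. Then
$$E_{a,1-a}=aZ+(1-a)Z_1,\qquad E_{a,0}=aZ+(1-a)\frac{1-w}\gamma.\tag{13}$$
Let $W_\lambda=\lambda I+(1-\lambda)J$ be the two-hub weight matrix. It belongs to $\mathcal S_\sigma$ for $0<\lambda<\sigma$.

**Lemma 7.** The function $w\mapsto E_{a,b}(w,\lambda w)$ has no zero in $\mathbb D$ if $0<\lambda<\sigma$. The same holds for a dense set of complex $\lambda$ in $\sigma\mathbb D$ in each of the following cases:

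(i) the method converges on $(\mathcal P_4,\mathcal D_\sigma)$;

(ii) $b=0$ and the method converges on $(\mathcal P_2,\mathcal D_\sigma)$.

**Proof.** Take $f=g=0$ and $d=0$. Let $\omega\ne1$ be an $m$-th root of unity and identify $\mathbb C$ with $\mathbb R^2$. Give hub $j$ a variable $x_j\in\mathbb C$ and set
$$D_jx_j=(\sqrt a\,\omega^jx_j,\ \sqrt b\,x_j).$$
Let $W$ be $\varrho$ times the cyclic shift plus $(1-\varrho)J$, with $0<\varrho<\sigma$. Then $W\in\mathcal D_\sigma$, and $W$ multiplies the vector $(\omega^j)_j$ by $\lambda=\varrho\omega$. Such $\lambda$ are dense in $\sigma\mathbb D$.

Start from $x_{j,0}=1$. By (2), all hubs keep a common value $\chi_k$, and
$$\hat\chi(w)=\frac1{\gamma E_{a,b}(w,\lambda w)}.$$
Convergence implies that $\hat\chi$ has no pole in $\mathbb D$. The problem has four real carriers, and needs only two if $b=0$. For the first assertion, use $m=2$, $\omega=-1$, real variables and $W=W_\lambda$, which needs two carriers. ∎

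**Lemma 8.** Let $\varphi\not\equiv0$ be a real rational function that takes negative real values at only finitely many points of $\mathbb D$. Then $\varphi=h^2$, where $h$ is holomorphic with $\operatorname{Re}h>0$ on $\mathbb D$, and
$$\operatorname{Re}h(w)\ge\frac{h(0)}{\psi(|w|)},\qquad\frac{\psi(t_0)}{\psi(t)}\le\frac{h(t)}{h(t_0)}\le\frac{\psi(t)}{\psi(t_0)}\quad(0\le t_0\le t<1).\tag{14}$$
In particular, zeros of $\varphi$ on the unit circle have order at most two. If $\varphi(w)\sim\kappa^2(1-w)^2$ at $w=1$ with $\kappa>0$, then
$$\kappa\ge\tfrac12h(t_0)\psi(t_0).\tag{15}$$

**Proof.** A constant $\varphi$ must be positive. A nonconstant $\varphi$ is an open map into the Riemann sphere, so on $\mathbb D$ it omits all of $[-\infty,0]$. Take its principal square root, which is positive on $(-1,1)$. Then (14) is Harnack's inequality for $\operatorname{Re}h$, and (15) follows by letting $t\to1$. ∎

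The next lemma shows that all convergent methods behave alike on two nearly identical hubs, up to one time constant. The test problem has scalar variables and
$$f=g=0,\quad D_{1,2}=\big[\pm\sqrt{1-\delta^2}\ \ \delta\big]^T,\quad d_1=d_2=[0\ \ \delta]^T,\quad x_0=0.\tag{16}$$
It has the solution $x^*=(1,1)$, $y^*=0$, and $\|r_0\|=\sqrt2\delta$. Up to a sign and a rotation, it describes two EHs with fixed purchases, inactive CHP limits, and unit conversion vectors at an angle of about $2\delta$.

**Lemma 9.** For each $\lambda\in(0,\sigma)$ there is $\kappa(\lambda)>0$ such that
$$F(w):=\frac{Z(w,\lambda w)}{Z_1(w)}\sim\kappa(\lambda)^2(1-w)^2\quad(w\to1).$$
On problem (16) with weights $W_\lambda$, both hubs have a common value $\chi_k$. As $\delta\to0$, uniformly for bounded $\delta k$,
$$1-\chi_k=\cos\big(\delta k/\kappa(\lambda)\big)+o(1).\tag{17}$$

**Proof.** In this proof $H$, $Z$ and $E_{a,b}$ are evaluated at $(w,\lambda w)$. By Lemma 7 and (13), Lemma 8 applies to $F$ and to $Z/(1-w)$.

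First take $D_i=e_1$, $f_i=L_fx_i^2/2$, $g=0$ and $x_0=0$. With $d_1=-d_2=e_1$,
$$(1-w)\hat x_1=\frac H{H+(1-w)/\gamma+L_fw}.$$
The optimum is zero, so Abel's theorem gives $H\to0$ as $w\to1$. With $d_1=d_2=e_1$, the same formula holds with $H_1$ and the optimum is one. Thus $H_1$ has a pole at $1$.

It follows that $F$ vanishes to order at least two at $1$. By Lemma 8, the order is exactly two and the leading coefficient is positive. This defines $\kappa=\kappa(\lambda)$.

For problem (16), put $a=1-\delta^2$. Equation (2) gives
$$\hat\chi=\frac{\delta^2H_1}{(1-w)E_{a,\delta^2}}=\frac{\delta^2H_1/Z_1}{(1-w)(aF+\delta^2)}.\tag{18}$$
Write $F=h^2$. On the circle $|w|=e^{-\delta}$, inequality (14) gives $|\sqrt a\,h\pm\mathrm i\delta|\ge c_1\delta$, with $c_1>0$ independent of small $\delta$. Hence $\sqrt a\,|h|\le(1+1/c_1)|\sqrt a\,h\pm\mathrm i\delta|$. Multiplying the two inequalities gives $|aF+\delta^2|\ge c_2|F|$ with $c_2>0$. On this circle, therefore,
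$$|\hat\chi|\le C\delta^2|\Gamma|,\qquad\Gamma=\frac1{1-w}\Big(\frac1F-\frac{1-w}{\gamma Z}\Big).$$
The rational function $\Gamma$ does not depend on $\delta$. By Lemma 8 it has no pole in $\mathbb D$. Its pole at $1$ has order three, and its other poles on the unit circle have order at most two.

Now compute $\chi_k$ by Cauchy's formula on $|w|=e^{-\delta}$. The factor $|w|^{-k}$ is bounded. The part of the circle outside a fixed small arc around the positive axis contributes $O(\delta^2)\,O(1/\delta)=O(\delta)$.

On that arc, put $w=e^{-\delta s}$ with $\operatorname{Re}s=1$. Then $|\delta\hat\chi|=O(|s|^{-3})$ uniformly in $\delta$, and (18) gives $\delta\hat\chi\to1/(s(\kappa^2s^2+1))$. By dominated convergence,
$$\chi_k=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=1}\frac{e^{\delta ks}\,ds}{s(\kappa^2s^2+1)}+o(1)=1-\cos(\delta k/\kappa)+o(1).\qquad∎$$

It remains to bound $\kappa(\lambda)$. The ratio $Z/Z_1$ equals one on the diagonal $\nu=w$, so we join the diagonal to $(1,\lambda)$ by a curve on which Lemma 8 applies. This is where the limit of one communication round per iteration is used: it makes $H$ regular at the origin. *Regular* means that the denominator in lowest terms does not vanish.

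**Lemma 10.** Let $\Lambda=(0,\sigma)$, or let $\Lambda=\sigma\mathbb D$ in case (i) or (ii) of Lemma 7. Let $\nu(w)$ be a real polynomial with $\nu(w)/w\in\Lambda$ for $|w|=1$. Suppose that $\nu(w_0)=w_0$ for some $w_0\in(0,1)$ and that $H$ is regular at $(w_0,w_0)$. Then $E_{a,b}(w,\nu(w))$ has no zero in $\mathbb D$.

**Proof.** Let $Q(w,\nu)$ be the numerator of $E_{a,b}$ in lowest terms. Since $E_{a,b}$ is regular at the origin with value $1/\gamma$, we have $Q(0,0)\ne0$.

We claim that $Q(w,\lambda w)\ne0$ for all $w\in\mathbb D$ and $\lambda\in\Lambda$. Otherwise, by Hurwitz's theorem, a zero $w\ne0$ in $\mathbb D$ persists for all nearby $\lambda$. Two coprime polynomials in two variables have only finitely many common zeros. So for all but finitely many of these $\lambda$ it is a zero of $E_{a,b}(w,\lambda w)$, contrary to Lemma 7.

For $0\le t<1$, the polynomial $w\mapsto Q(tw,t\nu(w))$ therefore has no zero on $|w|=1$. It is a nonzero constant at $t=0$. By the argument principle, it has no zero in $\mathbb D$ for any $t<1$.

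Letting $t\to1$, Hurwitz's theorem shows that $Q(w,\nu(w))$ is either zero-free in $\mathbb D$ or identically zero. The latter is impossible, because $E_{a,b}(w_0,w_0)=E_{0,a+b}(w_0,\cdot)\ne0$ by Lemma 7. ∎

**Theorem 11.** Let $1/2\le\sigma<1$. For the methods and constants of Definitions 2 and 3,
$$B^*(n,\mathcal S_\sigma)=\frac1{2\sqrt{1-\sigma}}\quad(n\ge2),\qquad B^*(n,\mathcal D_\sigma)=\frac{1+\sigma}{2(1-\sigma)}\quad(n\ge4),$$
and
$$\frac{1+\sigma}{8(1-\sigma)}\le B^*(n,\mathcal D_\sigma)\le\frac{1+\sigma}{2(1-\sigma)}\quad(n=2,3).$$

**Proof.** For the upper bounds, take $1/\gamma=\mu\tau+L_f$ in (12). Let $\tau\to\infty$, let $\mu\to1/2$, and let $\theta$ approach its bound in (6).

For the lower bounds, suppose a method achieves $B$. On problem (16), inequality (5) reads
$$\Big|\delta\sum_{j<k}(1-\chi_j)\Big|\le B+B'\delta.$$
Let $\delta\to0$ with $\delta k\to\pi\kappa(\lambda)/2$. By (17), the left side tends to $\kappa(\lambda)$. Thus
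$$B\ge\kappa(\lambda)\qquad(0<\lambda<\sigma).\tag{19}$$

Recall that $H(w,\lambda w)\to0$ as $w\to1$ for every such $\lambda$. Hence the reduced denominator of $H$ is not divisible by $1-w$, while its numerator is. Discard the finitely many $\lambda$ for which $H$ is not regular at one of the points $(1,\lambda)$, $(\lambda,\lambda)$, $(\lambda,\lambda^2)$ and $(\lambda^2,\lambda^2)$. For the remaining $\lambda$, the function $Z/(1-w)$ is regular at $(1,\lambda)$. So every polynomial $\nu$ with $\nu(1)=\lambda$ satisfies
$$\varphi(w):=\frac{Z(w,\nu(w))}{Z_1(w)}\sim\kappa(\lambda)^2(1-w)^2.$$
If Lemma 10 applies to $\nu$ for all pairs $(a,1-a)$, then (13) shows that Lemma 8 applies to $\varphi$. Since $\varphi(w_0)=1$, inequality (15) gives
$$\kappa(\lambda)\ge\psi(w_0)/2.\tag{20}$$

*Symmetric networks.* Take $\nu(w)=\lambda w+\alpha(1-w)^2$ with $0<4\alpha<\lambda$. On the unit circle,
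$$\nu(w)/w=\lambda-\alpha|1-w|^2\in(0,\sigma).$$
The equation $\nu(w_0)=w_0$ has a root in $(0,1)$, and $H$ is regular at $(w_0,w_0)$ for all but finitely many $\alpha$. This root satisfies
$$\psi(w_0)^2=1+\frac{4w_0}{(1-w_0)^2}=1+\frac{4\alpha}{1-\lambda}.$$
Letting $4\alpha\to\lambda$ in (20) gives $\kappa(\lambda)\ge1/(2\sqrt{1-\lambda})$.

*Directed networks, $n\ge4$.* Take $\nu\equiv\lambda$, so that $\nu(w)/w\in\sigma\mathbb D$ on the unit circle and $w_0=\lambda$. Then (20) gives $\kappa(\lambda)\ge\psi(\lambda)/2$.

*Directed networks, $n=2,3$.* Apply Lemma 10 with $b=0$ and $\nu\equiv\lambda^2$. By (13), Lemma 8 applies to $Z(w,\lambda^2)/(1-w)$. By Lemma 7 with $a=0$, it also applies to $Z_1(w)/(1-w)$. Call their square roots $h_2$ and $h_1$. They agree at $w=\lambda^2$, and
$$\frac{\psi(\lambda)}{\psi(\lambda^2)}=\frac{(1+\lambda)^2}{1+\lambda^2}\le2.$$
Thus (14) gives $F(\lambda)^{1/2}=h_2(\lambda)/h_1(\lambda)\ge1/4$. Applying (15) to $F$ at $t_0=\lambda$ yields $\kappa(\lambda)\ge\psi(\lambda)/8$.

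In each case, let $\lambda\to\sigma$ in (19). ∎

**Remark 12.** The obstruction does not come from uniform averaging. Take $\delta=\kappa(\lambda)/k$ in (16). Since $\cos1>1/2$, equation (17) shows that for large $k$ every convex combination of $x_0,\dots,x_k$, including the last iterate, has mismatch at least $\kappa(\lambda)\|x_0-x^*\|/(2k)$.

For method (3), formula (4) gives $\kappa(\lambda)^2=1/(\gamma\tau)+1/(1-\lambda)$. Any constant it achieves on $\mathcal S_\sigma$ is therefore more than twice the optimum.

Note also that the slow problem (16) uses symmetric weights in all three cases. A method that converges on all of $\mathcal D_\sigma$ pays the factor $1/(1-\sigma)$ even when the actual network is symmetric.

## 5. EXAMPLE

We now show that method (3) cannot replace the directed version of Algorithm 1, however small the asymmetry. We use the EH model of Section 2.1 without rescaling and add a running cost on one CHP unit. Such a cost is absent from the physical model of Wang et al. (2020), but is allowed by the hypotheses of their convergence theorem.

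**Theorem 13.** Let $W\in\mathcal D_\sigma$ be nonsymmetric, let $\tau,\gamma>0$, and let $\bar u$ be the conversion vector of an EH. There is a system of EHs with

- fixed purchases and bounded operating ranges,
- conversion vectors arbitrarily close to $\bar u$, and
- one convex quadratic CHP cost of arbitrarily small curvature,

on which the iterates $x_k$ of method (3) fail to converge for some $x_0,y_0$ and $\xi_0=d$.

**Proof.** Put $t=\|\bar u\|$. On $\mathbf 1^\perp$, define
$$M=\tau\mathcal L^{-1},\qquad N=\frac I{\gamma t^2}+M,\qquad R=N^{-1}.$$
Extend $M$ and $R$ by zero on $\mathbf 1$. Since $\|W-J\|<1$, we have $a^TRa>0$ whenever $\Pi a\ne0$. Since $W\ne W^T$, we also have $R\ne R^T$.

Choose $j$ for which row $j$ and column $j$ of $R$ differ. They share the entry $R_{jj}>0$, so they are not proportional. Thus $K(a)=(Ra)_j(R^Ta)_j$ is negative at some $a^-$, whereas $K(e_j)>0$. The segment from $a^-$ to $e_j$ contains no multiple of $\mathbf 1$, since otherwise $K(a^-)\ge0$.

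For $a$ on this segment, put $u_i=\bar u+\delta a_i\bar u^\perp$, where $\bar u^\perp$ is $\bar u$ rotated by a right angle. Small changes of $\eta^{chp,e}$ and $\eta^{g,h}$ realize these vectors. Fix the purchases so that each hub is balanced at an interior CHP setting. Measure $\beta$ and $\xi$ from this equilibrium, and give hub $j$ the cost $\delta ct^2\beta_j^2/2$ with $c>0$.

While the CHP limits are inactive, the iteration is linear. Let $A=\operatorname{diag}(a)$, and let $H=H(w,wW)$ be given by (4). For $w\ne1$ near $1$, there is a solution $\beta_k=w^{-k}\phi$, with $y_k$ and $\xi_k$ also proportional to $w^{-k}$ and $J\xi_k=0$, whenever
$$X(w)\phi=0,\qquad X(w)=\frac{1-w}{\gamma t^2}I+\delta cw\,e_je_j^T+H+\delta^2AHA.$$

Put $w=1-\delta s$. Then $H=H_1J+\delta sM+O(\delta^2)$ and $\delta H_1\to\tau/s$. Therefore
$$\frac X\delta=\frac{H_1}\delta J+s\Big(\frac I{\gamma t^2}+M\Big)+c\,e_je_j^T+\frac\tau{ms}aa^T+O(\delta).$$
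The first coefficient tends to infinity. So $(\delta/H_1)\det(X/\delta)$ tends to the determinant of the other terms compressed to $\mathbf 1^\perp$, uniformly in $a$ and locally uniformly in $s\ne0$. By the determinant formula for a rank-two update, this limit is $\det(sN)\,s^{-3}\Phi(s)$, where
$$\Phi(s)=(s+cR_{jj})(s^2+\Omega^2)-\frac{c\tau}mK(a),\qquad\Omega^2=\frac\tau m\,a^TRa.$$

For small $c$, this cubic has a simple root
$$s(a)=\mathrm i\Omega-\frac{cK(a)}{2a^TRa}+O(c^2),$$
uniformly along the segment. Fix $c$ so small that $\operatorname{Re}s(a^-)>0>\operatorname{Re}s(e_j)$. By Rouché's theorem, for small $\delta$ the function $\det X$ has a nonreal zero $w(a)=1-\delta(s(a)+o(1))$ that depends continuously on $a$. It satisfies $|w(a^-)|<1<|w(e_j)|$, so $|w(a)|=1$ for some $a$.

For this $a$, take a small null vector $\phi\ne0$ of $X(w(a))$. The real part of the corresponding solution stays strictly inside the CHP limits and oscillates forever. Finally, $J\xi_0=0$. Hence the initialization $\xi_0=d$ is met, in the original coordinates, by a small redistribution of the loads that preserves their total and leaves the limits inactive. ∎

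## 6. CONCLUSION

For linear time-invariant methods and $\sigma\ge1/2$, we determined the best constant in the $O(1/k)$ mismatch bound of the averaged dispatch. It is $1/(2\sqrt{1-\sigma})$ for symmetric positive definite weights with at least two carriers. It is $(1+\sigma)/(2(1-\sigma))$ for directed doubly stochastic weights with at least four. Algorithm 1 approaches both values, although we have not optimized $B'$ or the nonergodic constant.

With directed weights and two or three carriers, a factor of four remains between the bounds. The lower bounds do not cover methods with nonlinear or time-varying price updates, or methods tuned to the individual network.
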